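\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the non-uniform ISS small-gain theorem\\ for infinite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a well-defined network of input-to-state stable systems in which each system is influenced by finitely many others, and the overshoots and external gains have common $\K$-bounds. Mironchenko proved that the network is non-uniformly input-to-state stable if its gain operator is well-defined and satisfies the uniform small-gain condition, stated as monotone bounded invertibility. We give a short, self-contained proof under the same hypotheses. It considers only those trajectories on which a given component still exceeds the prospective input gain. On them the input is dominated by the state, and one passage to the limit yields the decay estimate for all inputs at once.

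\medskip
\noindent\emph{Keywords:} small-gain theorem, infinite networks, non-uniform input-to-state stability, gain operator, nonlinear systems.
\end{abstract}

\section{Introduction}

When the number of agents in a network is large or unknown, it is convenient to embed the network into an infinite one. One then wishes to decide stability from estimates for the single agents and from the strength of their couplings.

Input-to-state stability (ISS), which goes back to \cite{Son89}, provides such estimates, and small-gain theorems assemble them into an estimate for the network. Trajectory-based theorems of this kind were obtained in \cite{JTP94} for two ordinary differential equations, in \cite{DRW07} for finitely many, and in \cite{Mir21a} for finitely many infinite-dimensional systems. An abstract version with a scalar gain is given in \cite{InS01}.

For infinite networks the gains form an operator on a sequence space, and several small-gain conditions have to be distinguished. We refer to \cite{KMS21,Kaw25} for the Lyapunov approach. In the trajectory formulation, \cite{MKG21} derives uniform global stability (UGS) from the monotone bounded invertibility (MBI) property, which is shown there to be equivalent to the uniform small-gain condition. The ISS theorem of \cite{MKG21} requires more, namely the monotone limit property and one $\KL$-bound for all subsystems.

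The non-uniform ISS small-gain theorem \cite[Theorem 5.1]{Mir21b} dispenses with these two requirements. It assumes the MBI property, common $\K$-bounds on the overshoots and external gains, and finitely many neighbors for each subsystem. Its conclusion is that every component obeys an ISS estimate with its own decay rate, while the overshoot bound and the gain are shared by all components.

The only earlier proof known to us is the one in \cite{Mir21b}, which follows the scheme of \cite{Mir21a}. Its main difficulty is to make the convergence time independent of the input. After UGS is quoted from \cite{MKG21}, the inputs are split into dyadic shells and a limit argument is carried out on each shell. The argument is repeated on a ball of small inputs, and the resulting times are merged. A separate characterization of non-uniform ISS \cite[Proposition 4.1]{Mir21b}, which in turn quotes a majorization result, converts these times into $\KL$-estimates.

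\subsection*{Contribution}

\emph{We prove the non-uniform ISS small-gain theorem, with unchanged hypotheses, without decomposing the inputs, without convergence times and without a characterization of non-uniform ISS} (Theorem~\ref{thm:main}). No result from the literature on ISS is used.

Let $\xi$ be the function from the MBI property and let $\gamma$ bound the external gains. We fix the gain $\xi(2\gamma(\cdot))$ in advance. Among the trajectories starting in a given ball, we retain only those whose $i$-th component exceeds $\xi(2\gamma(\|u\|_\Uc))$ at some time from $t$ on, since the others need no transient term. Let $c^*$ be the limit, as $t\to\infty$, of the supremum of $\gamma(\|u\|_\Uc)$ over the retained trajectories. Let $v_i^*$ be the corresponding limit for the $i$-th component. Then
\[
  \xi(2c^*)\le v_i^*\le \xi(c^*),
\]
on the left by the choice of the trajectories and on the right by the MBI property. Hence $c^*=v_i^*=0$, and the supremum over the retained trajectories is itself a decaying transient bound.

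This selection of trajectories is the new step. It is related to the reduction of ISS to inputs dominated by the state, known from \cite{SoW95} and used for infinite-dimensional systems in \cite{BaM26}. The other ingredients are known, and we include their short proofs. The a priori bound is obtained as in \cite{DRW07} and \cite[Theorem 6.1]{MKG21}. Restarting the subsystem estimates and passing to the limit is the method of \cite{JTP94,DRW07}. It was applied to suprema over sets of trajectories in \cite{Mir21a}, and componentwise to infinite networks in \cite{Mir21b}. Building comparison functions from suprema and regularizing them is also standard, cf.\ \cite{KaJ11,Kel14}.

\medskip
\noindent\textbf{Notation.}
We put $\R_+:=[0,\infty)$ and $\Z_+:=\Z\cap\R_+$. The class $\K$ consists of the continuous, strictly increasing functions $\R_+\to\R_+$ that vanish at $0$, and $\Kinf$ of its unbounded members. A function $\beta:\R_+^2\to\R_+$ is of class $\KL$ if $\beta(\cdot,t)\in\K$ for each $t\ge0$, and $\beta(r,\cdot)$ is continuous and decreases to $0$ for each $r>0$.

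The bounded nonnegative families indexed by a set $I$ form the cone $\ell_\infty(I)^+$. It carries the supremum norm and the componentwise order, and $\one$ is the family with all entries equal to $1$. For a function $w$ with values in a normed space and an interval $J\subset\R$, the symbol $\|w\|_J$ stands for the supremum of $\|w(s)\|$ over those $s\in J$ at which $w$ is defined. We agree that $\sup\emptyset=0$.

\section{Control systems}

This section and the next one recall the setting of \cite{Mir21b}. Let $\T$ be a subgroup of $(\R,+)$ and let $\T_+:=\T\cap\R_+$. For $\T=\{0\}$ our theorems hold trivially with $\tilde\beta_i(r,t)=re^{-t}$, so we suppose that $\T_+$ is unbounded.

\begin{definition}
A \emph{control system} $\Sigma=(\T_+,X,\Uc,\phi)$ has a normed state space $X$ and a normed space $\Uc$ of input functions on $\T_+$. The space $\Uc$ is closed under concatenations and shifts, and $\|u(t+\cdot)\|_\Uc\le\|u\|_\Uc$ for $t\in\T_+$. To each $(x,u)\in X\times\Uc$ belongs a continuous trajectory $\phi(\cdot,x,u):\T_+\cap[0,t_m)\to X$, where $t_m=t_m(x,u)\in(0,\infty]$. For all $t,h\in\T_+$ with $t+h<t_m$ we require:
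\begin{enumerate}[label=(\roman*)]
\item \emph{Identity:} $\phi(0,x,u)=x$.
\item \emph{Causality:} if $\tilde u\in\Uc$ agrees with $u$ up to time $t$ inclusive, then $\phi(t,x,\tilde u)$ is defined and equals $\phi(t,x,u)$.
\item \emph{Cocycle property:} $\phi(t+h,x,u)=\phi(h,\phi(t,x,u),u(t+\cdot))$.
\end{enumerate}
\end{definition}

\begin{definition}
The system $\Sigma$ is \emph{forward complete} if $t_m=\infty$ for all $(x,u)$. It has the \emph{boundedness-implies-continuation (BIC) property} if $t_m=\infty$ for every bounded trajectory. It is \emph{ISS} if, for some $\beta\in\KL$ and $\gamma\in\K$, all trajectories satisfy
\[
  \|\phi(t,x,u)\|_X\le\beta(\|x\|_X,t)+\gamma(\|u\|_\Uc).
\]
\end{definition}

\section{Infinite interconnections}

Let $I$ be any set with at least two elements and let $X_i$, $i\in I$, be normed spaces. For $Q\subset I$, let $X_Q$ be the space of families $(x_j)_{j\in Q}$, $x_j\in X_j$, with finite norm $\sup_{j\in Q}\|x_j\|_{X_j}$. We abbreviate $X:=X_I$ and $X_{\neq i}:=X_{I\setminus\{i\}}$. The \emph{subsystems} are control systems
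\[
  \Sigma_i=(\T_+,X_i,\PC_b(\T_+,X_{\neq i})\times\Uc,\bar\phi_i),\qquad i\in I,
\]
where $\PC_b$ denotes the bounded piecewise continuous functions with the supremum norm.

\begin{definition}\label{def:interconnection}
A control system $\Sigma=(\T_+,X,\Uc,\phi)$ with $\phi=(\phi_i)_{i\in I}$ is the \emph{interconnection} of $(\Sigma_i)_{i\in I}$ if it has the BIC property and, whenever $\phi(s,x,u)$ is defined,
\begin{equation}\label{eq:interconnection}
  \phi_i(s,x,u)=\bar\phi_i\big(s,x_i,(w^{i,s},u)\big),\qquad i\in I.
\end{equation}
Here $w^{i,s}\in\PC_b(\T_+,X_{\neq i})$ equals $(\phi_j(\cdot,x,u))_{j\ne i}$ up to time $s$ and vanishes afterwards.
\end{definition}

In particular, since the internal inputs $w^{i,s}$ are bounded, so is the trajectory on $[0,s]$.

\begin{definition}\label{def:subsystem-iss}
The subsystem $\Sigma_i$ is \emph{ISS in semimaximum formulation} if it is forward complete and all its trajectories satisfy
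\begin{equation}\label{eq:subsystem-iss}
  \|\bar\phi_i(t,x_i,(w,u))\|_{X_i}\le\beta_i(\|x_i\|_{X_i},t)+\sup_{j\ne i}\gamma_{ij}(\|w_j\|_{[0,t]})+\gamma_i(\|u\|_\Uc)
\end{equation}
with some $\beta_i\in\KL$ and $\gamma_{ij},\gamma_i\in\K\cup\{0\}$. We set $\gamma_{ii}:=0$.
\end{definition}

Suppose that all subsystems have this property. Let $t\le s$ be times at which $\phi(\cdot,x,u)$ is defined. By \eqref{eq:interconnection}, causality and the cocycle property of $\Sigma_j$,
\[
  \phi_j(s,x,u)=\bar\phi_j\big(s-t,\phi_j(t,x,u),(w^{j,s}(t+\cdot),u(t+\cdot))\big).
\]
Shifts do not increase the norm of $u$, so \eqref{eq:subsystem-iss} gives for every $j\in I$
\begin{equation}\label{eq:restart}
  \|\phi_j(s,x,u)\|_{X_j}\le\beta_j(\|\phi(t,x,u)\|_X,s-t)+\sup_{k\in I}\gamma_{jk}\big(\|\phi_k(\cdot,x,u)\|_{[t,s]}\big)+\gamma_j(\|u\|_\Uc).
\end{equation}

The internal gains are collected in the \emph{gain operator}
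\[
  \Gamma_\otimes(v):=\Big(\sup_{k\in I}\gamma_{jk}(v_k)\Big)_{j\in I},\qquad v\in\ell_\infty(I)^+.
\]
It maps $\ell_\infty(I)^+$ into itself under the next assumption.

\begin{assumption}\label{ass:welldefined}
$\sup_{j,k\in I}\gamma_{jk}(r)<\infty$ for all $r>0$.
\end{assumption}

\begin{definition}
The operator $\id-\Gamma_\otimes$ has the \emph{MBI property} with $\xi\in\Kinf$ if $\|v\|_{\ell_\infty(I)}\le\xi(\|w\|_{\ell_\infty(I)})$ whenever $v,w\in\ell_\infty(I)^+$ and $v-\Gamma_\otimes(v)\le w$.
\end{definition}

We apply this with $w=c\one$, $c\ge0$, that is, in the form
\begin{equation}\label{eq:mbi}
  v\le\Gamma_\otimes(v)+c\one\quad\Rightarrow\quad v\le\xi(c)\one,\qquad v\in\ell_\infty(I)^+.
\end{equation}

\section{Non-uniform ISS}

The following notion is \cite[Definition 4.1]{Mir21b}.

\begin{definition}\label{def:nuiss}
A forward complete interconnection $\Sigma$ is \emph{non-uniformly ISS} if there exist $\tilde\sigma,\tilde\gamma\in\Kinf$ and $\tilde\beta_i\in\KL$, $i\in I$, such that $\tilde\beta_i(r,t)\le\tilde\sigma(r)$ for all $i,r,t$, and
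\[
  \|\phi_i(t,x,u)\|_{X_i}\le\tilde\beta_i(\|x\|_X,t)+\tilde\gamma(\|u\|_\Uc),\qquad i\in I,\ t\in\T_+,\ x\in X,\ u\in\Uc.
\]
\end{definition}

Our transient bounds will be monotone but possibly discontinuous. A standard averaging repairs this.

\begin{lemma}\label{lem:averaging}
Let $\alpha\in\K$. Let $b:\R_+\times\R\to\R_+$ be nondecreasing in the first and nonincreasing in the second argument, with $b(r,t)\le\alpha(r)$ and $\lim_{t\to\infty}b(r,t)=0$ for all $r$. Then some $\beta\in\KL$ satisfies $b(r,t)\le\beta(r,t)\le r+\alpha(2r)$ for all $r,t\ge0$.
\end{lemma}

\begin{proof}
The iterated integral $\bar b(r,t):=\int_1^2\int_0^1b(\lambda r,t-\theta)\,d\theta\,d\lambda$ exists, as both integrands are monotone. It inherits the monotonicity of $b$, and
\[
  b(r,t)\le\bar b(r,t)\le b(2r,t-1)\le\alpha(2r).
\]
Thus $\bar b$ tends to $0$ as $t\to\infty$, and it vanishes and is continuous at $r=0$. For $r>0$ it equals $\frac1r\int_r^{2r}\int_{t-1}^tb(\rho,\tau)\,d\tau\,d\rho$, which is continuous because $b$ is locally bounded. Take $\beta(r,t):=\bar b(r,t)+re^{-t}$.
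\end{proof}

\section{Non-uniform ISS small-gain theorem}

We now prove \cite[Theorem 5.1]{Mir21b}, and record the bounds that the proof provides.

\begin{theorem}[Non-uniform ISS small-gain theorem]\label{thm:main}
Let the systems $\Sigma_i$, $i\in I$, be ISS as in Definition~\ref{def:subsystem-iss}, and let their interconnection $\Sigma$ be well-defined. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item\label{it:bounds} there are $\sigma,\gamma\in\K$ with $\beta_i(r,t)\le\sigma(r)$ and $\gamma_i(r)\le\gamma(r)$ for all $i\in I$ and $r,t\ge0$;
\item\label{it:mbi} Assumption~\ref{ass:welldefined} holds and $\id-\Gamma_\otimes$ has the MBI property with $\xi\in\Kinf$;
\item\label{it:finite} the set $\{k\in I:\gamma_{jk}\ne0\}$ is finite for every $j\in I$.
\end{enumerate}
Then $\Sigma$ is non-uniformly ISS. More precisely, $\Sigma$ is forward complete and there are $\tilde\beta_i\in\KL$ with $\tilde\beta_i(r,t)\le r+\xi(2\sigma(2r))$ such that, for all $i\in I$, $t\in\T_+$, $x\in X$ and $u\in\Uc$,
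\begin{equation}\label{eq:main}
  \|\phi_i(t,x,u)\|_{X_i}\le\max\big\{\tilde\beta_i(\|x\|_X,t),\ \xi(2\gamma(\|u\|_\Uc))\big\}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{UGS.}
Let $\phi(T,x,u)$ be defined and put $y:=(\|\phi_j(\cdot,x,u)\|_{[0,T]})_{j\in I}\in\ell_\infty(I)^+$. Estimate \eqref{eq:restart} with $t=0$ and $s\le T$, together with \ref{it:bounds}, gives $y\le\Gamma_\otimes(y)+(\sigma(\|x\|_X)+\gamma(\|u\|_\Uc))\one$. By \eqref{eq:mbi},
\begin{equation}\label{eq:ugs}
  \|\phi(T,x,u)\|_X\le\xi\big(\sigma(\|x\|_X)+\gamma(\|u\|_\Uc)\big).
\end{equation}
The BIC property now shows that $\Sigma$ is forward complete.

\medskip
\noindent\textbf{Trajectories that exceed the gain.}
Fix $i\in I$ and $r\ge0$. For $t\in\R$ and $j\in I$ define
\begin{gather*}
  P(t):=\big\{(x,u)\in X\times\Uc:\ \|x\|_X\le r,\ \ \|\phi_i(\cdot,x,u)\|_{[t,\infty)}>\xi(2\gamma(\|u\|_\Uc))\big\},\\
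  v_j(t):=\sup_{(x,u)\in P(t)}\|\phi_j(\cdot,x,u)\|_{[t,\infty)},\qquad
  c(t):=\sup_{(x,u)\in P(t)}\gamma(\|u\|_\Uc).
\end{gather*}
The same set $P(t)$, selected by the $i$-th component, is used for every $j$.

If $(x,u)\in P(t)$, then \eqref{eq:ugs} forces $\gamma(\|u\|_\Uc)<\sigma(r)$. By \eqref{eq:ugs} again, the whole trajectory is then bounded by $M:=\xi(2\sigma(r))$. So $c(t)\le\sigma(r)$ and $v_j(t)\le M$. The sets $P(t)$ shrink as $t$ grows. Hence $c$ and all $v_j$ are nonincreasing and have limits $c^*$ and $v_j^*$ as $t\to\infty$, with $v^*:=(v_j^*)_{j\in I}\in\ell_\infty(I)^+$. The definition of $P(t)$ and the continuity of $\xi$ give $\xi(2c(t))\le v_i(t)$, and therefore
\begin{equation}\label{eq:lower}
  \xi(2c^*)\le v_i^*.
\end{equation}

For $t\in\T_+$, take the supremum in \eqref{eq:restart} over $s\ge2t$ and $(x,u)\in P(2t)\subset P(t)$:
\begin{equation}\label{eq:key}
  v_j(2t)\le\beta_j(M,t)+\sup_{k\in I}\gamma_{jk}(v_k(t))+c(t),\qquad j\in I.
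\end{equation}
By \ref{it:finite}, the supremum over $k$ involves only finitely many nonzero gains, and these are continuous. Letting $t\to\infty$ for each fixed $j$, we obtain $v^*\le\Gamma_\otimes(v^*)+c^*\one$. Now \eqref{eq:lower} and \eqref{eq:mbi} yield
\[
  \xi(2c^*)\le v_i^*\le\xi(c^*).
\]
As $\xi$ is strictly increasing, $c^*=0$, and thus $v_i^*=0$.

\medskip
\noindent\textbf{The estimate \eqref{eq:main}.}
Write $b_i(r,t)$ for the number $v_i(t)$ constructed from $i$ and $r$. We have shown that it is at most $\xi(2\sigma(r))$, is nonincreasing in $t$, and tends to $0$ as $t\to\infty$. It is nondecreasing in $r$, because $P(t)$ grows with $r$. Lemma~\ref{lem:averaging} provides $\tilde\beta_i\in\KL$ with $b_i(r,t)\le\tilde\beta_i(r,t)\le r+\xi(2\sigma(2r))$.

If $\|\phi_i(t,x,u)\|_{X_i}>\xi(2\gamma(\|u\|_\Uc))$, then $(x,u)\in P(t)$ for $r=\|x\|_X$, and so $\|\phi_i(t,x,u)\|_{X_i}\le b_i(\|x\|_X,t)$. This proves \eqref{eq:main}. Definition~\ref{def:nuiss} is satisfied with $\tilde\sigma(r):=r+\xi(2\sigma(2r))$ and $\tilde\gamma(r):=r+\xi(2\gamma(r))$.
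\end{proof}

\begin{remark}
A supremum over all inputs with $\|u\|_\Uc\le q$ leads to the asymptotic bound $\xi(\gamma(q))$, which is too weak for inputs much smaller than $q$. This is the reason for the dyadic shells in \cite{Mir21b}. There are infinitely many shells, so small inputs need a second argument. The sets $P(t)$ avoid both steps: the input level $c(t)$ is tied to $v_i(t)$ and tends to zero with it. They also contain every trajectory from the ball that needs a transient term, so there is no passage from bounded to arbitrary inputs either.
\end{remark}

\begin{remark}
Condition \ref{it:finite} enters only in the limit in \eqref{eq:key}. It suffices that, for all $j\in I$ and $R,\varepsilon>0$, only finitely many $k$ satisfy $\gamma_{jk}(R)>\varepsilon$. Indeed, taking $R>M$, we then have for every $\varepsilon>0$
\[
  \lim_{t\to\infty}\sup_{k\in I}\gamma_{jk}(v_k(t))\le\max\Big\{\varepsilon,\ \sup_{k\in I}\gamma_{jk}(v_k^*)\Big\}.
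\]
The condition cannot simply be omitted. On $\ell_\infty(\Z_+)$, consider
\[
  \dot x_0=-x_0+\tfrac12\sup_{k\ge1}|x_k|,\qquad \dot x_k=-x_k/k,\quad k\ge1.
\]
The nonzero gains are $\gamma_{0k}(r)=r/2$, $k\ge1$, and \ref{it:bounds} and \ref{it:mbi} hold with $\sigma(r)=r$ and $\xi(r)=2r$. Yet $x_0(t)\to\frac12$ along the solution starting at $\one$.
\end{remark}

\section{Application to finite networks of an unknown size}

As in \cite[Section 6]{Mir21b}, we may regard $(\Sigma_i)_{i\in I}$ as a stock of components, of which only those in an unknown set $Q\subset I$ are present. Call a set $Q$ with at least two elements \emph{admissible} if the systems $\Sigma_i$, $i\in Q$, with the internal inputs from $I\setminus Q$ set to zero, have a well-defined interconnection $\Sigma_Q=(\T_+,X_Q,\Uc,\phi^Q)$. Our proof treats all such networks together. This gives \cite[Theorem 6.1]{Mir21b} with componentwise bounds that do not depend on $Q$.

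\begin{theorem}[Small-gain theorem for subnetworks]
Let the systems $\Sigma_i$, $i\in I$, be ISS as in Definition~\ref{def:subsystem-iss} and satisfy conditions \ref{it:bounds}--\ref{it:finite} of Theorem~\ref{thm:main}. Then there are $\tilde\beta_i\in\KL$, $i\in I$, with $\tilde\beta_i(r,t)\le r+\xi(2\sigma(2r))$, such that for every admissible $Q$ the network $\Sigma_Q$ is forward complete and satisfies \eqref{eq:main} for all $i\in Q$. In particular, $\Sigma_Q$ is non-uniformly ISS. If $Q$ is also finite, then $\Sigma_Q$ is ISS with transient bound $\max_{i\in Q}\tilde\beta_i$ and gain $\xi(2\gamma(\cdot))$.
\end{theorem}

\begin{proof}
Put $\phi_j^Q:=0$ for $j\notin Q$. Then $\phi^Q$ satisfies \eqref{eq:restart} for all $j\in I$: for $j\in Q$ by the same derivation, and trivially otherwise. The first step of the proof of Theorem~\ref{thm:main} therefore gives \eqref{eq:ugs} and forward completeness for each $\Sigma_Q$. The other two steps use the trajectories only through \eqref{eq:restart} and \eqref{eq:ugs}. They apply without change when $P(t)$ is the set of triples $(Q,x,u)$ with $Q$ admissible, $\|x\|_{X_Q}\le r$ and $\|\phi_i^Q(\cdot,x,u)\|_{[t,\infty)}>\xi(2\gamma(\|u\|_\Uc))$. For finite $Q$, take the maximum of \eqref{eq:main} over $i\in Q$.
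\end{proof}

\end{document}
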